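# How much inertia a known Lipschitz constant allows in the single projection method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Tseng method of Thong, Ngan and An for Lipschitz pseudomonotone variational inequalities, under their hypotheses on the problem. The method has an inertial parameter $\lambda$ and a step size test with parameter $\mu$. Earlier analyses give convergence for $\lambda$ below an explicit number $\lambda_*(\mu)$. We suppose that the Lipschitz constant $L$ is known and that the step size is at most $\mu/L$. We prove that the critical inertia then exceeds $\lambda_*(\mu)$ for every $\mu$, and that the excess has exact order $\mu^{3/2}$ as $\mu\to0$. The upper bound comes from a problem on a cone in $\ell^2$ with unbounded iterates. Without constraints, the excess is $\frac4{27}\mu+O(\mu^2)$. Periodic orbits in the plane show that the range claimed by Thong, Ngan and An is too large for every $\mu$, even when $L$ is known.

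*Keywords.* Inertial method, Tseng's method, pseudomonotone mapping, critical inertia, counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. We consider the problem

$$\text{(VI)}\qquad \text{find }x^*\in C\text{ with }\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C,$$

and write $\mathrm{Sol}(C,F)$ for its solution set.

Tseng's method [12] uses one projection per iteration. Thong, Ngan and An [11] equip it with a constant inertia $\lambda$ and a self-adaptive step size controlled by $\mu\in(0,1)$; see Algorithm 3.4 below. Their Theorem 3.6 asserts weak convergence for pseudomonotone $F$ whenever $\mu<1-\lambda-\lambda^2$. Their proof needs $\frac{1-\mu}{1+\mu}(1-\lambda)^2-\lambda(1+\lambda)$ to be positive, but after their equation (18) only an upper bound for it is shown to be positive. The quantity itself is positive exactly when $\lambda<\lambda_*(\mu)$. We define this number together with a companion:

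$$\lambda_*(\mu)=\frac{2(1-\mu)}{3-\mu+\sqrt{9+2\mu-7\mu^2}},\qquad \lambda_1(\mu)=\frac{2(1-\mu)}{3-\mu+\sqrt{9-14\mu+9\mu^2}}.$$

They are the roots in $(0,\frac13)$ of $1-3\lambda=\mu(1-\lambda\pm2\lambda^2)$, and

$$\lambda_*=\tfrac13-\tfrac8{27}\mu+O(\mu^2),\qquad \lambda_1=\tfrac13-\tfrac4{27}\mu+O(\mu^2).\tag{1}$$

The bound $\lambda<\lambda_*$ appears in Alves and Marcavillaca [3] for monotone inclusions. Boţ, Sedlmayer and Vuong [5, (21) and Remark 3] obtain it for pseudomonotone, sequentially weakly continuous mappings. It is the best bound we know for pseudomonotone problems, and in [5] it is the same for an adaptive step and for the fixed step $\mu/L$. For related methods, sharpness has been examined by means of planar rotations, numerically in [6] and analytically in [10].

Remark 3.7 of [11] presents the removal of the fixed step as an improvement. We ask how much inertia is lost by that removal. Let $\Lambda(\mu)$ be the largest number such that, for all $\lambda<\Lambda(\mu)$, Algorithm 3.4 with initial step at most $\mu/L$ converges weakly to a solution, from all initial points, on every problem satisfying Conditions 3.1–3.3. Define $\Lambda_0(\mu)$ in the same way for problems with $C=H$. We prove:

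- $\lambda_*(\mu)<\Lambda(\mu)\le\Lambda_0(\mu)\le\lambda_1(\mu)$ for every $\mu\in(0,1)$.
- There are absolute constants $c,K>0$ such that, for all small $\mu$,
$$\lambda_*(\mu)+c\mu^{3/2}\le\Lambda(\mu)\le\lambda_*(\mu)+K\mu^{3/2}.$$
- $\Lambda_0(\mu)=\lambda_*(\mu)+\frac4{27}\mu+O(\mu^2)$ as $\mu\to0$.

The second statement is the main result. As a baseline, an elementary example shows that the threshold is $\lambda_*$ when the initial step is unrestricted.

Section 2 collects tools. Section 3 proves convergence beyond $\lambda_*$, and Section 4 constructs the matching divergent problem. Section 5 treats unconstrained problems, and Section 6 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection and $N_C$ for the normal cone, and put $a_\pm=\max\{\pm a,0\}$. Constants in $O(\cdot)$ are absolute, while those in $O_\mu(\cdot)$ may depend on $\mu$.

We use two standard facts. If closed convex sets $C_j$ decrease to $C\ne\emptyset$, then $P_{C_j}\to P_C$ pointwise. A finite sum of $L$-Lipschitz mappings with disjoint supports is $L$-Lipschitz, as one sees by differentiating along segments.

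**Lemma 2.1** ([2]). *Let $a_n,\delta_n\ge0$, $\sum\delta_n<\infty$ and $\lambda\in[0,1)$. If $a_{n+1}-a_n\le\lambda(a_n-a_{n-1})+\delta_n$ for all $n$, then $\{a_n\}$ converges.*

**Lemma 2.2** ([9]). *Let $S\subset H$ be nonempty. If $\|z_n-x\|$ converges for each $x\in S$ and all weak sequential cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.*

Recall that $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. The Jacobian of a smooth pseudomonotone mapping is positive semidefinite on the orthogonal complement of its value [8]. The next lemma uses a finite-difference form of this fact.

**Lemma 2.3.** *Let $F$ be pseudomonotone and $\mu$-Lipschitz on $H$. If $\|F(y+w)-Fy+\mu w\|\le t\mu\|w\|$ with $0<t\le10^{-5}$, then $|\langle Fy,w\rangle|\ge0.7\,\|Fy\|\,\|w\|$.*

*Proof.* By scaling, and leaving aside trivial cases, let $\|w\|=1$ and $w=a\,Fy/\|Fy\|+bx$, where $b>0$ and $x\perp Fy$ is a unit vector. Put $h=\sqrt{2t}$ and $k=(F(y+hx)-Fy)/(\mu h)$. Then $\|k\|\le1$, and pseudomonotonicity gives $\langle k,x\rangle\ge0$. Hence $\langle k,w\rangle\ge-|a|$, and
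$$1-h|a|\le\|w+hk\|\le\|hx-w\|+t\le1-hb+h^2/2+t.$$
Thus $b\le|a|+\sqrt{2t}$. Since $a^2+b^2=1$, this gives $|a|\ge0.7$. □

## 3. Weak convergence

The following hypotheses and algorithm are those of [11].

**Condition 3.1.** $\mathrm{Sol}(C,F)\neq\emptyset$.

**Condition 3.2.** $F$ is pseudomonotone and $L$-Lipschitz on $H$.

**Condition 3.3.** If $x_n\in C$, $x_n\rightharpoonup x$ and $\liminf\|Fx_n\|=0$, then $Fx=0$.

**Algorithm 3.4.** Fix $\mu,\delta\in(0,1)$, $\lambda\in[0,1)$, $\tau_1>0$ and $z_0,z_1\in H$. For $n\ge1$, put
$$u_n=z_n+\lambda(z_n-z_{n-1}),\quad y_{n+1}=P_C(u_n-\tau_nFu_n),\quad z_{n+1}=y_{n+1}-\tau_n(Fy_{n+1}-Fu_n).$$
Keep $\tau_{n+1}=\tau_n$ if $\tau_n\|Fu_n-Fy_{n+1}\|\le\mu\|u_n-y_{n+1}\|$, and otherwise put $\tau_{n+1}=\delta\tau_n$.

If $\tau_1L\le\mu$, the step never changes. Replacing $F$ by $\tau_1F$, we assume from now on, except in Example 5.1(a), that **$\tau_n=1$ and $F$ is $\mu$-Lipschitz**.

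Put $v_n=z_n-z_{n-1}$ and, for $n\ge2$,
$$w_n=u_{n-1}-y_n,\qquad s_n=z_n-y_n=Fu_{n-1}-Fy_n,\qquad \phi_n=\|Fy_n\|,$$
$$d_n=w_n-s_n=\lambda v_{n-1}-v_n,\qquad r_n=w_n-\frac{d_n}{1+\mu}=\frac{s_n+\mu w_n}{1+\mu}.$$
Then $\|s_n\|\le\mu\|w_n\|\le\frac{\mu}{1-\mu}\|d_n\|$. Also $\nu_n:=d_n-Fy_n$ belongs to $N_C(y_n)$, that is,
$$\langle Fy_n,x-y_n\rangle\ge\langle d_n,x-y_n\rangle\quad\forall x\in C.\tag{2}$$
In particular, $\langle d_n,y_n-x^*\rangle\ge0$ for $x^*\in\mathrm{Sol}(C,F)$. Finally, put
$$\gamma=\frac{1-\mu}{1+\mu},\qquad \epsilon=\lambda(1+\lambda)-\gamma(1-\lambda)^2.$$
The number $\epsilon$ vanishes at $\lambda=\lambda_*$, and $1\le\partial\epsilon/\partial\lambda\le3$.

We first write the usual Lyapunov estimate, as in [3, 5], as an identity.

**Lemma 3.5.** *Fix $x\in H$. Let $E_n=\|z_n-x\|^2-\lambda\|z_{n-1}-x\|^2$ and $\Gamma_n=E_n+\gamma(1-\lambda)\|v_n\|^2$. Then*
$$E_n-E_{n-1}=\lambda(1+\lambda)\|v_{n-1}\|^2-\|w_n\|^2+\|s_n\|^2-2\langle d_n,y_n-x\rangle,\tag{3}$$
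$$\Gamma_n-\Gamma_{n-1}=\epsilon\|v_{n-1}\|^2-D_n-2\langle d_n,y_n-x\rangle,\tag{4}$$
*where*
$$D_n:=\gamma\lambda\|v_n-v_{n-1}\|^2+2\langle d_n,r_n\rangle\ge\gamma\lambda\|v_n-v_{n-1}\|^2+\frac{1-\mu^2}{\mu}\|r_n\|^2.\tag{5}$$

*Proof.* Identity (3) follows from
$$\|u_{n-1}-x\|^2-\|z_n-x\|^2=\|w_n\|^2-\|s_n\|^2+2\langle d_n,y_n-x\rangle,$$
$$\|u_{n-1}-x\|^2=(1+\lambda)\|z_{n-1}-x\|^2-\lambda\|z_{n-2}-x\|^2+\lambda(1+\lambda)\|v_{n-1}\|^2.$$
To get (4), insert $\|w_n\|^2-\|s_n\|^2=\gamma\|d_n\|^2+2\langle d_n,r_n\rangle$ and
$$\|d_n\|^2=(1-\lambda)\|v_n\|^2-\lambda(1-\lambda)\|v_{n-1}\|^2+\lambda\|v_n-v_{n-1}\|^2.$$
For (5), use $0\le\mu^2\|w_n\|^2-\|s_n\|^2=2\mu\langle d_n,r_n\rangle-(1-\mu^2)\|r_n\|^2$. □

**Lemma 3.6.** *Under Conditions 3.1–3.3, $\{z_n\}$ converges weakly to a solution in each of these cases:*

(a) $\sum\|v_n\|^2<\infty$;

(b) $\epsilon<0$;

(c) *$\lambda\le\frac13$ and $0\le\epsilon<\Theta/8$, where $\Theta$ satisfies*
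$$\Theta\sum_{n=1}^N\|v_n\|^2\le\max_{n\le N}\|v_n\|^2+\sum_{n=2}^ND_n\quad\forall N.\tag{6}$$

*Proof.* Take $x=x^*\in\mathrm{Sol}(C,F)$ in Lemma 3.5.

(a) We follow [4, 11]. By (3) and Lemma 2.1, $\|z_n-x^*\|$ converges. Moreover $d_n,s_n\to0$. Let $z_n\rightharpoonup z$ along a subsequence, so that $y_n\rightharpoonup z\in C$. If $\liminf\phi_n=0$ along it, then $Fz=0$.

Otherwise fix $x\in C$. By (2), adding a vanishing multiple of $Fy_n$ to $x$ gives points $x'_n\to x$ with $\langle Fy_n,x'_n-y_n\rangle\ge0$. Hence $\langle Fx'_n,x'_n-y_n\rangle\ge0$, and in the limit $\langle Fx,x-z\rangle\ge0$. Letting $x$ approach $z$ along segments shows that $z$ is a solution. Lemma 2.2 now applies.

(b) By (4), $\Gamma_n$ decreases, so $\|z_n-x^*\|^2\le\lambda\|z_{n-1}-x^*\|^2+\Gamma_1$. Thus $z_n$ and $\Gamma_n$ are bounded, and summing (4) gives (a).

(c) Let $S=\sum_{n\le N}\|v_n\|^2$ and $Y=|\Gamma_1|+\|z_0-x^*\|^2+\epsilon S$. For $n\le N$ we have $\Gamma_n\le Y$. Hence $\|z_n-x^*\|^2\le\frac32Y$, $\|v_n\|^2\le6Y$ and $\sum_{n\le N}D_n\le\frac32Y$. So $\Theta S\le8Y$, which bounds $S$ independently of $N$. □

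**Theorem 3.7.** *For each $\mu\in(0,1)$ there is $c(\mu)>0$ with the following property. If Conditions 3.1–3.3 hold, $\tau_1L\le\mu$ and $\lambda\le\lambda_*(\mu)+c(\mu)$, then Algorithm 3.4 converges weakly to a solution. For small $\mu$ one may take $c(\mu)=c\mu^{3/2}$ with an absolute constant $c>0$.*

*Proof.* By Lemma 3.6(b), we may assume $\lambda\ge\lambda_*$. Step 1 treats general $\mu$, and Steps 2 and 3 treat small $\mu$.

**Step 1.** At $\lambda=\lambda_*$ we have $\gamma(1-\lambda)>\lambda$. Restrict $\lambda$ to an interval $[\lambda_*,\lambda']\subset(0,\frac13]$ on which $\mu(\gamma(1-\lambda)-\lambda)\ge\beta_0>0$. Fix an integer $J\ge1+4/\beta_0$.

Suppose that $\sum_{k=n}^{n+J}D_k<t^2\|v_n\|^2$, and scale so that $v=v_n$ is a unit vector. Put $a=\mu(1-\lambda)/(1+\mu)$. By (5), the following hold on this window up to errors $O_\mu(t)$:
$$d_k=-(1-\lambda)v,\qquad s_k=av,\qquad u_k-y_k=(a+\lambda)v,\qquad y_{k+1}-y_k=v.$$
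Since $Fy_k-Fy_{k+1}=s_{k+1}+Fy_k-Fu_k$, we get
$$\langle Fy_k-Fy_{k+1},v\rangle\ge a-\mu(a+\lambda)-O_\mu(t)\ge\beta_0-O_\mu(t).$$
Writing $Fy_n=Fy_k+(Fy_n-Fy_k)$ and using (2), we obtain
$$\langle Fy_n,y_{n+J}-y_n\rangle=\sum_{k=n}^{n+J-1}\langle Fy_n,y_{k+1}-y_k\rangle\ge\sum_{i=0}^{J-1}(i\beta_0-1)-O_\mu(t)\ge J-O_\mu(t).$$
But (2) also gives $\langle Fy_{n+J},y_{n+J}-y_n\rangle\le-J(1-\lambda)+O_\mu(t)$. For a small $t=t(\mu)$ this contradicts pseudomonotonicity.

Hence $t^2\|v_n\|^2\le\sum_{k=n}^{n+J}D_k$ for all $n\ge2$. Summing gives (6) with some $\Theta(\mu)>0$, which proves the first assertion.

**Step 2.** Now let $t$ be a small absolute constant and let $\mu\le t$ be small. By (1) we may assume $\frac14\le\lambda\le\frac13$. Put $\bar D_n=D_{n-1}+D_n+D_{n+1}$, and call $n\ge3$ *regular* if $\bar D_n<t^2\mu\|v_n\|^2$. We claim that a regular $n$ satisfies
$$\tfrac12\|v_n\|\le\phi_n\le2\|v_n\|,\qquad \phi_n-\phi_{n-1}\ge\tfrac\mu{10}\|v_n\|.\tag{7}$$

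Scale so that $\|v_n\|=1$. By (5), $v_k=v_n+O(t)$ for $n-2\le k\le n+1$, and
$$s_n=-\mu w_n+O(t\mu),\qquad w_n=d_n+O(t)=-(1-\lambda)v_n+O(t).$$
Both $y_n-y_{n-1}$ and $y_{n+1}-y_n$ equal $v_n+O(t)$, and
$$\langle\nu_n,y_n-y_{n-1}\rangle\ge0\ge\langle\nu_n,y_{n+1}-y_n\rangle.$$
So $\langle\nu_n,v_n\rangle=O(t\|\nu_n\|)$. With $\hat w=w_n/\|w_n\|$, this yields
$$\langle Fy_n,\hat w\rangle=1-\lambda+O(t(1+\phi_n)).$$
Lemma 2.3 gives $|\langle Fy_n,\hat w\rangle|\ge0.7\phi_n$. Therefore $\frac12\le\phi_n\le2$, and this inner product is positive. Consequently,
$$\|Fu_{n-1}\|=\|Fy_n+s_n\|\le\phi_n-0.7(1-\lambda)\mu+O(t\mu).$$
Also $\phi_{n-1}\le\|Fu_{n-1}\|+\lambda\mu+O(t\mu)$, because $u_{n-1}-y_{n-1}=s_{n-1}+\lambda v_{n-1}$. As $0.7(1-\lambda)-\lambda\ge\frac2{15}$, the claim follows.

**Step 3.** Fix $t$ and put $\Psi_n=\min\{\phi_n,2\|v_n\|\}^2$. For regular $n$, (7) gives $\Psi_n-\Psi_{n-1}\ge\frac\mu{20}\|v_n\|^2$.

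For any other $n\ge3$, the vectors $v_{n-2},v_{n-1},v_n$ and $y_n-y_{n-1}$ are $O((\bar D_n/\mu)^{1/2})$. The differences $v_n-v_{n-1}$ and $\phi_n-\phi_{n-1}$ are $O(\bar D_n^{1/2})$. So $|\Psi_n-\Psi_{n-1}|=O(\mu^{-1/2}\bar D_n)$.

In both cases,
$$\tfrac\mu{20}\|v_n\|^2\le\Psi_n-\Psi_{n-1}+O(\mu^{-1/2}\bar D_n).$$
Summing over $3\le n<N$ gives (6) with $\Theta$ an absolute multiple of $\mu^{3/2}$. Since $\epsilon\le3(\lambda-\lambda_*)$, Lemma 3.6(c) completes the proof. □

**Remark 3.8.** The Lyapunov estimates in [5, 11] use pseudomonotonicity only between an iterate and a solution. The gain above comes from also using it at other pairs of points.

## 4. Divergence of Algorithm 3.4

This section shows that the exponent $3/2$ is exact.

**Theorem 4.1.** *There are absolute constants $\mu_0,K>0$ with the following property. Let $0<\mu\le\mu_0$ and $\lambda_*(\mu)+K\mu^{3/2}\le\lambda\le\frac13$. Then there are a closed convex cone $C\subset\ell^2$, a $\mu$-Lipschitz mapping $F$ satisfying Conditions 3.1–3.3, and a point $z_0=z_1\in C$ such that Algorithm 3.4 with $\tau_1=1$ generates an unbounded sequence.*

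By (4), the iterates can move away from a solution while $\|F\|$ grows along their path at nearly the full rate $\mu$. This growth cannot last. We brake the iterates on a curved part of $\partial C$, and let $\|F\|$ decrease only once they move slowly. Braking for $T$ steps costs about $(1/T+\mu T)\|v_n\|^2$, so we choose $T\approx\mu^{-1/2}$. The process is then repeated in new coordinates.

Throughout, $\mu$ is small and $\lambda$ is as in the theorem, so $\epsilon\ge K\mu^{3/2}$. Put
$$x_n=z_n+\frac\lambda{1-\lambda}v_n,\qquad\text{so that}\qquad x_n-x_{n-1}=-\frac{d_n}{1-\lambda}.\tag{8}$$
We have $z_n=\lambda z_{n-1}+(1-\lambda)x_n$ and $u_n=\lambda z_n+(1-\lambda)x_n$. Thus, for $n\ge N$, both points are convex combinations of $z_N,x_N,\dots,x_n$.

Call the state $(y_n,z_n,v_n)$ *tame* if $y_n\in C$, $\|v_n\|\le2\phi_n$ and $\|z_n-y_n\|\le4\mu\phi_n$. A start $z_0=z_1=:y_1\in C$ is tame.

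**Lemma 4.2.** *If the state at time $n$ is tame, so is the next one. Moreover, $u_n,x_n,y_{n+1}$ lie within $2\phi_n$ of $y_n$, so the values of $F$ at these points are $Fy_n+O(\mu\phi_n)$.*

*Proof.* For $\mu\le0.01$ we obtain in turn $\|x_n-y_n\|\le1.04\phi_n$, $\|u_n-y_n\|\le0.71\phi_n$ and
$$\|y_{n+1}-y_n\|\le\|u_n-Fu_n-y_n\|\le1.72\phi_n.$$
Hence $\|s_{n+1}\|\le2.43\mu\phi_n$, $\|v_{n+1}\|\le1.79\phi_n$ and $\phi_{n+1}\ge0.98\phi_n$. □

### One block

Put $\rho=\sqrt\mu$ and $X=10/\rho$. Let $R$ be large in terms of $\mu$, and let $p,e,f$ be orthonormal. Write
$$x=\zeta p+\xi e+\eta f+\omega\quad(\omega\perp p,e,f),\qquad \theta=R\xi/\zeta\quad(\zeta>0).$$
For $-1\le t\le X+2$ and $0\le\psi\le\frac\pi2-2\rho$, define
$$m_t=e-\frac tRp,\qquad l_\psi=f\cos\psi-e\sin\psi+\frac{X\sin\psi+\rho(1-\cos\psi)}R\,p.$$
The unit vector $q=e\sin\rho+f\cos\rho$ satisfies
$$\langle m_t,q\rangle=\sin\rho,\qquad\langle l_\psi,q\rangle\ge\sin\rho.\tag{9}$$

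*The constraint.* Let $W=\{x:\langle l_\psi,x\rangle\ge0\ \forall\psi\}$. In the coordinates $(R\xi/\zeta,R\eta/\zeta)$, the part of $\partial W$ with $\zeta>0$ consists of three pieces:

- the horizontal half-line ending at $(X,0)$;
- the arc $(X+\rho\sin\psi,\ \rho(1-\cos\psi))$;
- a tangent half-line of slope $\cot2\rho$.

At each of these points the normal cone is generated by a single $-l_\psi$. Within distance $2\sqrt R$ of $Rp$, the unit normal is $O(1/\rho)$-Lipschitz.

*The mapping.* Let
$$Bx=-\int_{-1}^{X+2}\exp(-t/\mu^4)\,\langle m_t,x\rangle_-\,m_t\,dt.$$
This is the Lipschitz gradient of a convex function, and it is positively homogeneous. For $\zeta>0$ we have $\langle m_t,x\rangle=\frac\zeta R(\theta-t)$. So $Bx=0$ if $\theta\ge X+2$, and otherwise
$$Bx=-\alpha\,m_\beta,\qquad\alpha=\alpha(x)>0,\quad\beta=\beta(\theta)\in[-1,X+2].$$
For $-1\le\theta<X+2$, the number $\beta-\theta$ is the mean of the weight $s\exp(-s/\mu^4)$ on $[0,X+2-\theta]$. So on this range $\beta$ is smooth, independent of $R$, and
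$$0\le\beta-\theta\le2\mu^4.\tag{10}$$
Define
$$g(x)=(\mu-2\mu^2)\Big[\min\big\{1-|\xi-X|,\ 1-|\eta|,\ 2-\|(\zeta-R)p+\omega\|\big\}\Big]_+ .$$
Its support lies within distance $3$ of $Rp+Xe$, and $|\theta-X|\le\frac32$ on it. There $m_\beta-e$ and its derivative are $O_\mu(1/R)$. Hence $gm_\beta$, extended by zero, has Lipschitz constant less than $\mu-\mu^2$. For small $\kappa>0$, the mapping
$$F_*=\kappa B-g\,m_\beta=\Big(1+\frac g{\kappa\alpha}\Big)\kappa B$$
is therefore $\mu$-Lipschitz. The fraction is read as $0$ off the support of $g$. For $\zeta>0$ and $\theta<X+2$ we have $F_*=-\sigma m_\beta$, where $\sigma=\kappa\alpha+g$.

**Lemma 4.3.** *There are $M$ and $R_0$, depending only on $\mu$, such that the following holds for $R\ge R_0$. Run the iteration for $(W,F_*)$ from a tame state at time $N$ with $y_N,z_N,v_N\perp f$. If $\kappa$ and $\|y_N-Rp\|$ are small enough, then $z_n$ converges to a point $P'\in W$ with*
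$$\theta(P')=X+2,\qquad\|P'\|^2\ge R^2+\mu^{5/2}.$$
*Each of the points $x=u_n,y_n$ with $n\ge N$ satisfies*
$$|\zeta-R|\le M/R,\qquad|\xi|+|\eta|\le M,\qquad\theta<X+2,\qquad\langle x-P',q\rangle\le\tfrac12,\tag{11}$$
$$\xi\ge\xi(y_N)-2\phi_N,\qquad\|\omega-\omega(y_N)\|\le2\phi_N.\tag{12}$$

*Proof.* Here $o(1)$ refers to $\kappa\to0$ and $y_N\to Rp$, with $\mu$ and $R$ fixed. Since $\phi_N=o(1)$, any fixed number of initial steps contributes $o(1)$ to the sums below.

**Step 1: the path.** We first argue as long as $\|y_n-Rp\|\le\sqrt R$. Then $\phi_n\le2\mu$, and all steps have length $O(\mu)$. By Lemma 4.2, $F_*$ never vanishes at $u_n$ or $y_n$, so $\theta<X+2$ at these points.

All $y_n$ lie on $\partial W$. This is clear for $n\le N+2$, where $\eta=0$. For $n\ge N+2$, write
$$u_n-F_*u_n=y_n+\lambda(y_n-y_{n-1})+k_n,\qquad k_n=(1+\lambda)s_n-\lambda s_{n-1}-F_*u_n.$$
The vector $k_n=\phi_n(e+O(\mu))$ lies in $\operatorname{span}\{p,e\}$, so $\langle l_\psi,k_n\rangle\le0$ for every $\psi$. If $\langle l_\psi,y_n\rangle=0$, it follows that $\langle l_\psi,u_n-F_*u_n\rangle\le0$. This point is thus not interior to $W$, and $y_{n+1}\in\partial W$.

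We have $\eta(y_n)=\eta(z_n)$ and $\eta(v_n)=\lambda\eta(v_{n-1})-\eta(\nu_n)$. So $\eta(y_n)$ is nondecreasing, and $\nu_n=0$ while $\eta(y_n)=0$. During that time $\xi(x_n)$ increases and $\xi(y_n)\ge\xi(u_{n-1})$. Afterwards $\theta(y_n)>X$. Also, $\omega(x_n)$ is constant. These facts give (12), and the shape of $\partial W$ gives $|\xi|+|\eta|=O(1/\rho)$.

By (9), $\langle-d_n,q\rangle\ge\frac\rho2(\phi_n+\|\nu_n\|)$. Hence $\langle x_n,q\rangle$ increases, and
$$\sum(\phi_n+\|\nu_n\|)=O(1/\mu).\tag{13}$$
The $p$-components of $F_*$ and $\nu_n$ are at most $(X+2)/R$ times their norms. By (8) and (13), $|\zeta-R|=O_\mu(1/R)$ along the path. So the iterates never leave the ball in which we have argued.

By (13) and tameness, $z_n$ converges to some $P'\in W$ with $F_*P'=0$. Thus $\theta(P')=X+2$, and (11) follows.

**Step 2: acceleration.** Let $n_1$ be the first index with $\eta(y_n)>0$. For $n<n_1$ we have $d_n=F_*y_n$ and $w_n=F_*u_{n-1}$. The coordinate $\xi(x_n)$ advances from $o(1)$ to $X+O(\mu)$ in steps comparable to $\phi_n$, and $g=(\mu-2\mu^2)(1-|\xi-X|)_+$ along the way. Therefore $\sum_{n<n_1}\phi_n^2$ lies between two positive absolute multiples of $\mu$. It follows that
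$$\sum\|v_n\|^2\ge c_1\mu,\qquad\sum_{n<n_1}\|d_n-d_{n-1}\|^2=O(\mu^3),\tag{14}$$
with $c_1>0$ absolute.

Suppose that $n<n_1$ and $\xi(u_{n-1})\ge X-1$. We have $\xi(y_n)-\xi(u_{n-1})=\sigma(u_{n-1})$ and $\xi(y_n)\le X+\mu^3$. Hence
$$\sigma(y_n)=(1+\mu+O(\mu^2))\,\sigma(u_{n-1}),$$
and so $r_n=O(\mu^2\phi_n)$. For the other $n<n_1$ we have $\phi_n=o(1)$. By (13),
$$\sum_{n<n_1}\langle d_n,r_n\rangle=O(\mu^3)+o(1).\tag{15}$$

**Step 3: braking.** Let $b_n$ be the projection of $-F_*y_n$ onto the tangent space of $\partial W$ at $y_n$. It is also the projection of $-d_n$. Put $U_n=\sum_{i=0}^3\|v_{n-i}\|$.

A chord of $\partial W$ within distance $O(\mu)$ of $y_n$ makes an angle $O(\mu/\rho)=O(\rho)$ with this tangent space. Also $v_n=y_n-y_{n-1}+s_n-s_{n-1}$. Together with the Lipschitz bounds for $F_*$ and the normal, this gives
$$v_n-\lambda v_{n-1}=-d_n=b_n+O(\rho U_n),\qquad b_n-b_{n-1}=O(\rho U_n).\tag{16}$$
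Since $\lambda\le\frac13$ and $\rho$ is small, it follows that for $n'\ge n_1$ and $j=1,2$,
$$\sum_{n=n_1}^{n'}\|v_n\|^j=O\Big(\mu^j+\sum_{n=n_1}^{n'}\|b_n\|^j\Big).\tag{17}$$

Let $\psi_n$ be the parameter of the normal at $y_n$. For large $R$,
$$b_n=\phi_n\cos\psi_n\,(e\cos\psi_n+f\sin\psi_n)+O(\mu^3\phi_n).$$
So $\|b_n\|\le\langle b_n,e+f\rangle+O(\mu^3\phi_n)$. Sum this inequality using (8), (13) and (16), and absorb the terms $\rho U_n$ by (17). Since $|\xi(y_n)-X|=O(\rho+\eta(y_n))$ for $n\ge n_1$, we get
$$\sum_{n=n_1}^{n'}\|b_n\|=O(\rho+\eta(y_{n'})).$$
The indices $n\ge n_1$ now fall into three ranges.

- Where $\eta(y_n)\le2\rho$, we have $\sum\|b_n\|=O(\rho)$ and $\|b_n\|\le2\mu$.
- Where $2\rho<\eta(y_n)\le1$, we have $\sum\|b_n\|=O(1)$ and $\cos\psi_n=\sin2\rho$, so $\|b_n\|=O(\mu\rho)$.
- Where $\eta(y_n)>1$, we have $g=0$, so $\sum\|b_n\|^2=o(1)$ by (13).

By (17), $\sum_{n\ge n_1}\|v_n\|^2=O(\mu^{3/2})$. Using (16) and $\|r_n\|=O(\mu\|d_n\|)$, we conclude that
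$$\sum_{n\ge n_1}\big(\|d_n-d_{n-1}\|^2+\langle d_n,r_n\rangle\big)=O(\mu^{5/2}).\tag{18}$$

**Step 4: the gain.** Since $v_n-v_{n-1}=\lambda(v_{n-1}-v_{n-2})-(d_n-d_{n-1})$, the bounds (14), (15) and (18) give $\sum D_n=O(\mu^{5/2})$. As $W$ is a cone, $\langle\nu_n,y_n\rangle=0$. So (10) and (13) give $\sum\langle d_n,y_n\rangle=O(\mu^3)$. Summing (4) with $x=0$, we find
$$(1-\lambda)(\|P'\|^2-R^2)\ge c_1\epsilon\mu-O(\mu^{5/2})-o(1).$$
This is at least $\mu^{5/2}$ when $K$ is large. □

### Proof of Theorem 4.1

We add blocks one at a time. After finitely many, the problem has the form
$$C=\bigcap W_i,\qquad F=GA,\qquad A=\sum\kappa_iB_i,\qquad G=1+\sum G_i,\qquad G_i=\frac{g_i}{\kappa_i\alpha_i}.$$
Each block is built in its own unit of length. A change of unit preserves $C$, $A$ and the Lipschitz constants of the mappings $G_iA$.

Let $\Phi$ be the compact set of the normalized vectors $m_t,l_\psi$ of all blocks so far. Put
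$$Q=\{x:\langle\chi,x\rangle\ge0\ \forall\chi\in\Phi\}.$$
Then $Q\subset C$, all $B_i$ vanish on $Q$, and $Q$ misses the closed supports of the $G_i$.

Put $M'=4(M+1)$. The induction hypothesis is that the iterates from $z_0=z_1=P_0\in C$ converge to a point $P$, and that the following holds in a suitable unit of length. We have $P=Rp$ with $\|p\|=1$ and $R\ge R_0$, and there is a unit vector $e\perp p$ such that:

- **(I1)** $\operatorname{Lip}A<\mu^3$, $\operatorname{Lip}(G_iA)<\mu-\mu^2$, and the $G_i$ have disjoint supports.
- **(I2)** For each $\chi\in\Phi$, the numbers $a=\langle\chi,P\rangle$ and $b=\langle\chi,e\rangle$ satisfy $a\ge0$, $a+Xb>4$ and $b>-M'a/R^2$.
- **(I3)** On the compact closure $\mathcal T$ of $\{u_n,y_n\}$, we have $\zeta>0$ and $-M'<\theta<1$.

By (I1), $F$ is $\mu$-Lipschitz. The induction starts with $C=\ell^2$, $F=0$ and $P=P_0=R_0p$.

**Step 1: a new block.** Choose a unit vector $f$ orthogonal to the finite-dimensional space spanned by all vectors used so far. Add the block defined by $p,e,f,R,\kappa$.

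By (I2), $Q$ contains the ball of radius $4$ about $P+Xe$, and hence the support of $g$. So the new problem is
$$C^+=C\cap W,\qquad F^+=G(A+\kappa B)-g\,m_\beta .$$
It satisfies (I1) for small $\kappa$, and $F^+=F_*$ on $Q$. By (I2) we also have
$$a+\theta b\ge\begin{cases}4\theta/X,&0\le\theta\le X,\\ (1-O_\mu(R^{-2}))\max\{a,4\},&X\le\theta\le X+2.\end{cases}\tag{19}$$

On the open set $\mathcal N=\{\zeta>0,\ \theta<1\}$ we have $g=0$, and $\mathcal N\cap f^\perp\subset W$. The iterates for $(C,G(A+\kappa B))$ stay in $f^\perp$. As long as their points $u_n,y_n$ lie in $\mathcal N$, they are therefore the iterates of the new problem. They are tame, and on any fixed time interval they tend to the old iterates as $\kappa\to0$.

**Step 2: entering the block.** Fix a small $h>0$. Choose $N$ large and then $\kappa$ small. In this step, $o(1)$ denotes errors that these two choices make arbitrarily small. The points $y_N,z_N,x_N$ are $P+o(1)$.

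Let $\mathcal U\subset\mathcal N$ be a closed ball about $P$, of radius less than $1$, on which $G=1$. For $y_n\in\mathcal U$ we have $d_n=Ay_n+\nu_n+\kappa By_n$. Each of the vectors $k=Ay_n$ and $k=\nu_n$ satisfies
$$\langle k,y_n-x\rangle\ge0\quad\forall x\in Q.\tag{20}$$
Letting $x$ run over the ball of radius $4$ about $P+Xe$ gives $\langle-k,e\rangle\ge3\|k\|/X$. Thus
$$\langle-d_n,e\rangle\ge3T_n/X,\qquad T_n:=\|Ay_n\|+\|\nu_n\|+\kappa\|By_n\|.$$
The numbers $T_n$ are bounded away from zero while $y_n\in\mathcal U$. There we also have $\phi_n\le\mu^3\|y_n-P\|+o(1)$.

Using (8) and Lemma 4.2 inductively, we find a first index $N'\ge N$ with $\xi(x_{N'})\ge h$. For $N\le n\le N'$, the points $u_n,y_n$ stay in $\mathcal U$, and
$$\xi(x_n)\le2h,\qquad\|y_n-P\|\le Xh,\qquad\phi_n\le2\mu^3Xh,\qquad\sum_{N<k\le n}T_k\le Xh.$$

By (19), the point $\zeta(x_n)p+\xi(x_n)_+e$ lies in $Q$. It equals $x_n-\omega(x_n)+o(1)$. Inserting it in (20) gives $\langle d_n,\omega(x_n)\rangle\ge-T_n(2\phi_n+o(1))$. Hence
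$$\|\omega(x_n)\|^2-\|\omega(x_{n-1})\|^2\le2\langle\omega(x_n),x_n-x_{n-1}\rangle\le3T_n(2\phi_n+o(1)).$$
Summing, we get $\|\omega(x_{N'})\|^2\le12\mu^3X^2h^2+o(1)$, which is $O(\mu h^2/X^2)$. Also $\phi_{N'}=O(\mu^2h/X)$.

By (19), every point with
$$|\zeta-R|\le M/R,\qquad\xi\ge h/2,\qquad\theta\le X+2,\qquad\|\omega\|\le h/X$$
lies in $Q$. This applies to $y_{N'}$, so the state at time $N'$ is tame for $(W,F_*)$. By (11) and (12), it applies also to all later points $u_n,y_n$ of the iteration for $(W,F_*)$. That iteration therefore coincides with the one for $(C^+,F^+)$.

By Lemma 4.3, the new iterates converge to a point $P'$ with $\|\omega(P')\|\le h/X$ and
$$\|P'\|^2\ge\|P\|^2\big(1+\mu^{5/2}/R^2\big).\tag{21}$$

**Step 3: restoring the hypothesis.** Put $p'=P'/\|P'\|$ and $\bar q=\langle P',q\rangle\in[0,M]$. By (11), $\|P'\|^2=R^2+O_\mu(1)$. Let $e'$ be the unit vector in the direction of $q-\bar qP'/\|P'\|^2$; the normalizing factor is $1+O_\mu(R^{-2})$. Put $R'=R+M''/R$, and take $\|P'\|/R'$ as the new unit of length. We choose $M''=M''(\mu)$ large and then enlarge $R_0$.

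We check (I2). If $\chi$ belongs to the new block, then $a'\ge0$, and (9) gives $b'>\rho/2$. This suffices, since $X\rho=10$.

If $\chi$ is old, put $\hat a=\langle\chi,P'\rangle$ in the old unit. For $h\le R^{-2}$, (19) gives
$$\hat a\ge(1-O_\mu(R^{-2}))\max\{a,4\}.$$
Since $\langle\chi,q\rangle=b\sin\rho\ge-M'a/(4R^2)$, we obtain
$$b'\ge-\frac{M'\hat a}{2R^2},\qquad a'=\frac{R'\hat a}{\|P'\|}\ge\hat a\Big(1+\frac{M''-O_\mu(1)}{R^2}\Big).$$
For large $R$ the implied constants do not depend on $M''$. So (I2) holds when $M''$ is large.

We check (I3). The points $u_n,y_n$ with $n<N'$ lie in $f^\perp$ and as close to $\mathcal T$ as we wish. Multiply each of them by $R/\zeta$, which does not affect the assertion, and leave the later points unchanged. For small $h$, each resulting point $x$ satisfies $\langle x,P'\rangle=R^2+O_\mu(1)>0$. Hence
$$R'\frac{\langle x,e'\rangle}{\langle x,p'\rangle}=\langle x,q\rangle-\bar q+O_\mu(R^{-2}).$$
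For $n<N'$, the main term is $\theta\sin\rho-\bar q\in[-M'/4-M,\frac14]$. For $n\ge N'$, it lies in $[-2M,\frac12]$ by (11). This proves (I3) and completes the induction.

**Step 4: the limit.** Return to the original unit of length. Let $z_n^{(j)}\to P_j$ be the iterates of the problem with $j$ blocks. Since $R_{j+1}=R_j+M''/R_j$, we have $R_j^2=O_\mu(j+1)$. Thus $\sum R_j^{-2}=\infty$, and (21) gives $\|P_j\|\to\infty$.

In Step 2 we may choose increasing times $N=N_j$ with $\|z^{(j)}_{N_j}-P_j\|\le1$. We may then take $\kappa$ so small that $\kappa\operatorname{Lip}B\le2^{-j}$ and $\|z_n^{(j+1)}-z_n^{(j)}\|\le2^{-j}$ for $n\le N_j$.

Define $C$, $A$, $G$ and $F=GA$ using all the blocks. The series for $A$ converges to a monotone Lipschitz mapping, and at each point at most one $G_i$ is nonzero. As a pointwise limit of $\mu$-Lipschitz mappings, $F$ is $\mu$-Lipschitz.

Since $G\ge1$ and $A$ is monotone, $F$ is pseudomonotone. The origin is a solution. For Condition 3.3, let $y^k\rightharpoonup y$ and $Fy^k\to0$ along a subsequence. Then $Ay^k\to0$, so $\langle Ax,x-y\rangle\ge0$ for all $x\in H$. By continuity $Ay=0$, and so $Fy=0$.

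The projections also converge pointwise. Hence, for each $n$, $z_n^{(j)}$ tends to the iterate $z_n$ of the limit problem. Finally, $\|z_{N_j}\|\ge\|P_j\|-3\to\infty$. □

**Remark 4.4.** Multiplying a monotone mapping by a positive function is a standard source of pseudomonotone mappings. Prescribing gradient directions one after another through rapidly decreasing weights is in the spirit of Afriat's construction [1].

## 5. Illustrations without constraints

We look for orbits on the roots of unity, as was done for the heavy-ball method in [7].

**Example 5.1.** *Let $\mu\in(0,1)$, $\lambda<1$, $C=H=\mathbb R^2$ and $\tau_1=1$.*

(a) *If $\lambda>\lambda_*(\mu)$, there is a Lipschitz, strongly pseudomonotone $F$ with $F0=0$ for which Algorithm 3.4 keeps its step and has a nonconstant periodic orbit.*

(b) *If $\lambda>\lambda_1(\mu)$, this $F$ can be chosen $\mu$-Lipschitz.*

*Proof.* The inequality $\lambda>\lambda_*$ allows us to choose $s>0$ with
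$$\frac{1-3\lambda}{2(1-\lambda)}<s<\frac{\mu(1-\lambda)}{1+\mu}.$$
If $\lambda>\lambda_1$, we may also require $s<\mu\lambda/(1-\mu)$. Put $m=(1-\lambda)/(1-\lambda-s)>1$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $\vartheta=2\pi/N$ with $N$ a large integer, and put $U=(1+\lambda)\mathrm e^{-i\vartheta}-\lambda\mathrm e^{-2i\vartheta}$. The small root of $ma(1-a)=1-1/U$ is
$$a=-i(1-\lambda-s)\vartheta+\frac1m\Big((1-\lambda)s-\frac{1-3\lambda}2\Big)\vartheta^2+O(\vartheta^3),$$
where the implied constant may depend on the parameters. So $\operatorname{Re}a>0$, and $\arg(1-a)/\vartheta\to1-\lambda-s$.

Let $G$ be the $\vartheta$-periodic, piecewise linear function that interpolates the value $1$ at $\arg U$ and the value $m$ at $\arg U+\arg(1-a)$. Put $Fx=G(\arg x)\,ax$. This mapping is Lipschitz. It is strongly pseudomonotone because $G\ge1$ and $\operatorname{Re}a>0$.

For $z_n=\mathrm e^{in\vartheta}$ we have $u_n=Uz_{n+1}$ and $y_{n+1}=(1-a)u_n$. Hence $u_n-Fy_{n+1}=z_{n+1}$, so this sequence is an orbit with step $1$. As $N\to\infty$, the ratio in the step size test is
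$$|1-m(1-a)|\to\frac s{1-\lambda-s}<\mu.$$
This proves (a). For (b), note that
$$\operatorname{Lip}F\le|a|\,(m+\|G'\|_\infty)\to\max\Big\{\frac s{1-\lambda-s},\ \frac s{\lambda+s}\Big\}<\mu.\qquad\square$$

For $0<\lambda<\frac13$ we have $\frac{1-3\lambda}{1-\lambda-2\lambda^2}<1-\lambda-\lambda^2$. So part (b) contradicts [11, Theorem 3.6] for every $\mu$. For $\mu=\frac12$, that theorem allows $\lambda$ up to $0.366$, whereas $0.186<\Lambda(\frac12)<0.220$.

**Theorem 5.2.** *Let Conditions 3.1–3.3 hold with $C=H$, and let $\tau_1L\le\mu$ and $\lambda\le\frac13$. If*
$$(1-\mu^2)(1-\lambda-\mu\lambda)^2>(1+\mu^2)^2\lambda(1+\lambda),\tag{22}$$
*then Algorithm 3.4 converges weakly to a solution. Consequently, $\Lambda_0(\mu)=\frac13-\frac4{27}\mu+O(\mu^2)$ as $\mu\to0$.*

*Proof.* Here $d_n=Fy_n$ and $w_{n+1}=Fu_n$. Since $u_n-y_n=s_n+\lambda v_n$,
$$\|v_n\|-\lambda\|v_{n-1}\|\le\|d_n\|\le\|w_{n+1}\|+\mu^2\|w_n\|+\mu\lambda\|v_n\|.$$
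Minkowski's inequality gives
$$(1-\lambda-\mu\lambda)\Big(\sum_{n=2}^{N-1}\|v_n\|^2\Big)^{1/2}\le\|v_1\|+(1+\mu^2)\Big(\sum_{n=2}^N\|w_n\|^2\Big)^{1/2}.$$
By (3) at a solution,
$$E_N\le E_1+\lambda(1+\lambda)\sum_{n<N}\|v_n\|^2-(1-\mu^2)\sum_{n=2}^N\|w_n\|^2.$$
If $\sum\|v_n\|^2=\infty$, then (22) forces $E_N\to-\infty$. This would make $\|z_N-x^*\|^2$ eventually negative. So Lemma 3.6(a) applies.

For small $\mu$, condition (22) holds for all $\lambda$ below a number $\frac13-\frac4{27}\mu+O(\mu^2)$. Example 5.1(b) and (1) give the matching upper bound. □

## 6. Conclusions

Under Conditions 3.1–3.3, the self-adaptive method with an arbitrary initial step has critical inertia $\lambda_*(\mu)$. A step of at most $\mu/L$ raises this threshold for every $\mu$. As $\mu\to0$, the increase has exact order $\mu^{3/2}$ for general feasible sets, and is asymptotic to $\frac4{27}\mu$ without constraints.

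We have not determined $\Lambda(\mu)$ at a fixed $\mu$. The example in Theorem 4.1 is infinite-dimensional, and we do not know whether the exponent $3/2$ remains exact for finite-dimensional problems.

## References

[1] S.N. Afriat, The construction of utility functions from expenditure data, Internat. Econom. Rev. **8** (1967), 67–77.

[2] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. **9** (2001), 3–11.

[3] M.M. Alves, R.T. Marcavillaca, On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, arXiv:1812.02138.

[4] R.I. Boţ, E.R. Csetnek, P.T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, Europ. J. Oper. Res. **287** (2020), 49–60.

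[5] R.I. Boţ, M. Sedlmayer, P.T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886.

[6] D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, arXiv:2401.16870.

[7] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[8] S. Karamardian, S. Schaible, J.-P. Crouzeix, Characterizations of generalized monotone maps, J. Optim. Theory Appl. **76** (1993), 399–413.

[9] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[10] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373.

[11] D.V. Thong, D.H. Ngan, N.T. An, Convergence of single projection method with inertial and self-adaptive techniques for variational inequalities, Filomat **38** (2024), 9289–9304.

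[12] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. **38** (2000), 431–446.
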